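\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{Theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Network Filtering Without Sparsity: Matching Bounds on the Training
Sample Size for Target Detection in Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network filtering locates the targets of an external perturbation by passing
one test sample through a filter learned from $n$ unperturbed samples. Its
theory assumes that the network of $p$ units is sparse and well conditioned.
In the Gaussian model of Yang and Kolaczyk, we determine the order of $n$
needed when both assumptions are dropped. Let $V$ bound the ratio of each
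unit's marginal variance to its conditional variance. For $s\le p/2$ targets of
equal magnitude and a signal-to-noise ratio of at least $15\sqrt{\log p}$, the
minimax sample size is of order $s^2V\log p$, provided that $p$ and $V$ exceed
absolute constants. The upper bound comes from a new one-pass filter, which
approximately inverts an arbitrary covariance matrix. The lower bound applies
to every procedure, at every signal strength, on a known graph of maximum
degree three. We also consider networks with eigenvalue ratio at most two, with
$36\le s\le p^{1/10}$ and a signal-to-noise ratio between a large multiple of
$\sqrt{\log p}$ and $p^{1/10}$. There every thresholded linear filter still
needs of order $s^2\log p$ samples, while an exhaustive search needs only
$O(s\log p)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a few units of an interacting system are perturbed, many units respond.
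Finding the perturbed units, or \emph{targets}, from a single snapshot is
therefore a deconvolution problem, and one in which the blur has to be learned
from separate training data. The motivating example is the search for the genes
on which a drug acts directly. For this purpose Cosgrove {\it et
al.}~\cite{cosgrove} introduced \emph{network filtering}: regress each unit on
the others in the training data, and then look for large residuals in the test
data. Related tasks are treated in~\cite{griffin} and, for directed models,
under the name of root cause analysis~\cite{li,schkoda}.

Yang and Kolaczyk~\cite{yk} gave the method its first theory. They estimate the
network by the Lasso and then propagate the estimation error through the
filter. Two conditions are imposed, one on the maximum degree of the network
and one on the ratio of the extreme eigenvalues of the covariance matrix
$\Sigma$. Their simulations succeed well outside these conditions, and they ask
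for conditions that reflect practice more closely.

Later work on precision matrices does not remove such conditions. As we explain
in Section~\ref{sec:model}, the bias of a filter built on an estimate
$\hat\Omega$ of $\Omega=\Sigma^{-1}$ is governed by the entries of
$\hat\Omega\Sigma-I$. For bounded spectrum and maximum degree $S$, the standard
nodewise Lasso theory bounds these by $O(\sqrt{S\log p/n})$~\cite{vdg}. For
bounded variances, the CLIME estimator~\cite{clime} gives
$O(\max_i\|\Omega_{i\bullet}\|_1\sqrt{\log p/n})$. Finer relations between
in-sample and population residuals are known from the theory of debiasing,
under sparsity~\cite{bz1} or with $p/n$ bounded~\cite{bz2,cmw}. Methods for
sparse discriminant analysis~\cite{cailiu,kolar} estimate a vector of the form
$\Omega\mu$ without assuming that $\Omega$ is sparse. They need $\mu$ as an
input, however, and so do not yield a filter that can be fixed before the test
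sample arrives.

Here we find how far the theory of network filtering can be taken. There are
three results.

\begin{enumerate}
\item \emph{Neither condition is needed.} For every positive definite $\Sigma$
and $n\ge200\log p$ Gaussian samples, we construct $\hat\Omega$ such that, with
high probability,
\[
|(\hat\Omega\Sigma-I)_{ij}|\le C\sqrt{\Omega_{ii}\Sigma_{jj}\log p/n}
\quad\text{for all } i,j .
\]
The resulting filter has nearly the noise level of the ideal filter. Its bias
bound involves the network only through the variances of the targets.

\item \emph{The resulting sample size is optimal, and sparsity does not reduce
it.} Let $V$ bound the ratio of marginal to conditional variance at each unit.
For $s\le p/2$ targets of equal magnitude and signal-to-noise ratio at least
$15\sqrt{\log p}$, the filter needs $O(s^2V\log p)$ samples. For $V\ge3000$ and
large $p$, we give a family of networks on one fixed graph of maximum degree
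three for which every procedure needs this many.

\item \emph{On well-conditioned networks, filtering itself loses a factor of
$s$.} With eigenvalue ratio at most two, and in the range of $s$ and of signal
strengths given in the abstract, every thresholded linear filter needs of order
$s^2\log p$ samples. A nonlinear rule needs $O(s\log p)$. For part of this range
the hard networks satisfy both conditions of~\cite{yk}.
\end{enumerate}

The second result contrasts with structure learning, where the eigenvalues of
$\Sigma$ do not affect the optimal sample size~\cite{misra}.

Our filter is assembled from known parts. The recursion is a version of the
$q$-norm algorithm of online learning~\cite{gls,kwh}. Steering a cumulative
residual toward the origin goes back to Blackwell~\cite{blackwell}. Averaging
online iterates to make population residuals small is familiar from stochastic
variational inequalities~\cite{jnt}, and from multicalibration of bounded,
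generally nonlinear predictors~\cite{hjz}. What appears to be new is that a
\emph{linear} filter attains the rate above with no assumption on $\Sigma$. The
lower bounds use standard testing inequalities, and the work lies in the
examples. Expanders were used earlier, for a different purpose, to build
ill-conditioned sparse Gaussian models~\cite{kelner}.

Section~\ref{sec:model} gives the model and the filter.
Section~\ref{sec:inverse} treats the accuracy of $\hat\Omega$ as an approximate
inverse, and Section~\ref{sec:filter} the consequences for detection. The lower
bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:disc} discusses
what remains open. Proofs are deferred to the appendices.

\section{Filtering an Arbitrary Network: Model and Methodology}
\label{sec:model}

We use the conditional Gaussian model of~\cite{yk}. A \emph{network} is a
symmetric $p\times p$ matrix $B$ with zero diagonal such that $I-B$ is positive
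definite. Its graph has an edge $\{i,j\}$ whenever $B_{ij}\ne0$. Write
\[
\Gamma=(I-B)^{-1},\qquad \Sigma=\sigma^2\Gamma,\qquad \Omega=\Sigma^{-1}.
\]
We observe independent training and test vectors
\begin{equation}
Y^{(1)},\ldots,Y^{(n)}\sim N(0,\Sigma),\qquad \tilde Y\sim N(\Gamma\phi,\Sigma).
\label{eq:model}
\end{equation}
The targets are the units $i$ with $\phi_i\neq0$. If $B$ were known, the
\emph{ideal filter} would return $(I-B)\tilde Y$, whose $i$-th entry is
$N(\phi_i,\sigma^2)$.

Each unit has conditional variance $\sigma^2$ given the others. Hence
\[
V_j=\Gamma_{jj}=\Sigma_{jj}\Omega_{jj}\ge1
\]
is the variance inflation factor of unit $j$. Let $\mathcal B(V)$ be the set of
all networks with $\max_jV_j\le V$, and let $\mathcal B_G(V)$ be the subset
whose graphs are contained in a given graph $G$. Let
$K(B)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. Logarithms are natural,
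$e_i$ is the $i$-th coordinate vector, and $c,C,C_1,p_0$ are positive absolute
constants.

By a \emph{filter} we mean a matrix $\hat F$ computed from the training data
alone. A \emph{thresholded filter} declares the targets to be
$\{i:|(\hat F\tilde Y)_i|>1\}$. Since the rows of $\hat F$ can be rescaled, this
covers any unit-specific thresholds learned in training.

Take $\hat F=\sigma^2\hat\Omega$ and $\hat\phi=\hat F\tilde Y$. Given the training
data,
\begin{equation}
\hat\phi\sim N\big(\hat\Omega\Sigma\phi,\ \sigma^4\,\hat\Omega\Sigma\hat\Omega'\big).
\label{eq:law}
\end{equation}
Thus $\hat\Omega$ need not be close to $\Omega$. It is enough that
$\hat\Omega\Sigma$ be entrywise close to $I$ and that the diagonal of
$\hat\Omega\Sigma\hat\Omega'$ not be inflated. We aim at these two properties
directly.

Fix $\alpha\in(0,1/4]$ and set
\begin{equation}
q=2\lceil 4\alpha^{-1}\log p\rceil,\qquad \eta=\frac{\alpha}{250\,q},\qquad
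\psi(z)_j=\frac{z_j^{\,q-1}}{\|z\|_q^{\,q-2}},\qquad \psi(0)=0 .
\label{eq:par}
\end{equation}
The map $\psi$ is the gradient of $\frac12\|z\|_q^2$. The estimate is computed
in three steps.
\begin{enumerate}
\item Let $n_0=\lfloor n/2\rfloor$ and $m=n-n_0$. Put
$w_j^2=(2/n_0)\sum_{t\le n_0}(Y_j^{(t)})^2$ and $W=\diag(w_1,\ldots,w_p)$. Rescale
the remaining samples as $X_t=W^{-1}Y^{(n_0+t)}$, $t=1,\ldots,m$.
\item For each unit $i$, let $b=e_i/w_i$ and $z_0=0$. For $t=1,\ldots,m$, set
\begin{equation}
f_t=\eta\,\psi(z_{t-1}),\qquad z_t=z_{t-1}+b-(X_t'f_t)\,X_t .
\label{eq:rec}
\end{equation}
\item Let row $i$ of $\hat\Omega$ be $(W^{-1}\bar f)'$, where
$\bar f=m^{-1}\sum_{t\le m}f_t$.
\end{enumerate}
The data are read once, and the cost is $O(np^2)$ arithmetic operations and
powers. No knowledge of $\sigma$, $V$ or the degrees is used in computing
$\hat\Omega$.

\section{Accuracy in Approximate Inversion of $\Sigma$}
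\label{sec:inverse}

When $n\ll p$ and the network is dense, there is no prospect of learning $B$.
An approximate inverse can be learned nonetheless. The following result does
not even require the diagonal of $\Omega$ to be constant.
\medskip

\begin{Theorem}\label{thm:inverse}
{\it Let $p\ge2$, $n\ge200\log p$ and $\alpha\in(0,1/4]$. Let the training
samples be i.i.d.\ $N(0,\Sigma)$, for any positive definite $\Sigma$. With
probability at least $1-5p^{-2}$, for all $i$ and $j$,
\begin{align}
\big|(\hat\Omega\Sigma-I)_{ij}\big|&\le\frac{175}{\alpha}
  \sqrt{\frac{\Omega_{ii}\Sigma_{jj}\log p}{n}}\ ,\label{eq:leak}\\
(\hat\Omega\Sigma\hat\Omega')_{ii}&\le(1+3\alpha)^2\,\Omega_{ii}\ .\label{eq:noise}
\end{align}}
\end{Theorem}
\medskip

\noindent{\em Remark 1:} For fixed $p$ and large $n$, let $\hat\Sigma$ be the
sample covariance matrix. An off-diagonal entry of $\hat\Sigma^{-1}\Sigma-I$ has
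asymptotic variance $\Omega_{ii}\Sigma_{jj}/n$. So (\ref{eq:leak}) is the
classical low-dimensional accuracy, with the usual factor for a maximum. It
persists down to $n$ of order $\log p$. Theorem~\ref{thm:sparse}(d) below shows
that the rate is optimal.
\smallskip

\noindent{\em Remark 2:} The mechanism is as follows. Let $\Lambda$ be the
covariance of $X_t$. Up to a martingale, $z_m/m$ equals the population residual
$b-\Lambda\bar f$, so it suffices to keep $z_t$ small. To first order, the drift
of $\frac\eta2\|z_t\|_q^2$ is $b'f_t-f_t'\Lambda f_t$. This is at most
$b'\Lambda^{-1}b/4=\Omega_{ii}/4$, whatever $f_t$ may be. The second-order term is
absorbed by $-f_t'\Lambda f_t$. At no point is $f_t$ compared with the true row
of $\Omega$, which is why the sparsity of that row plays no role. The proof is
in Appendix~\ref{app:inverse}.

\section{Accuracy of the Resulting Filter}
\label{sec:filter}

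We now apply $\hat\Omega$ to the test sample.
\medskip

\begin{Theorem}\label{thm:filter}
{\it Assume (\ref{eq:model}) for any network $B$, with $p,n,\alpha$ as in
Theorem~\ref{thm:inverse}, and let $\hat\phi=\sigma^2\hat\Omega\tilde Y$. With
probability at least $1-5p^{-2}$ over the training data, for all $\phi$ and
$i$,
\begin{equation}
\big|E[\hat\phi_i\mid\hat\Omega]-\phi_i\big|\le\beta(\phi):=
\frac{175}{\alpha}\sqrt{\frac{\log p}{n}}\ \sum_{j}\sqrt{V_j}\,|\phi_j|,
\qquad
\Var[\hat\phi_i\mid\hat\Omega]\le(1+3\alpha)^2\sigma^2 .
\label{eq:bias}
\end{equation}
Let $\delta\in(0,1)$, and suppose that there are $s\ge1$ targets, each with
\begin{equation}
|\phi_i|>2\beta(\phi)+(1+3\alpha)\,\sigma
\Big(\sqrt{2\log(p/\delta)}+\sqrt{2\log(s/\delta)}\Big).
\label{eq:min}
\end{equation}
Then, with probability at least $1-5p^{-2}-2\delta$, the targets are the $s$
units with the largest values of $|\hat\phi_i|$.}
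\end{Theorem}
\medskip

The proof is in Appendix~\ref{app:filter}. The ranking does not depend on the
factor $\sigma^2$, so it can be computed when $\sigma$ is unknown.
\smallskip

\noindent{\em Remark 3:} Suppose that the targets have equal magnitudes, that
$B\in\mathcal B(V)$, and that $p\to\infty$ with $n/(s^2V\log p)\to\infty$. Take
$\alpha=(s^2V\log p/n)^{1/4}$ and let $\delta\to0$ slowly. Then (\ref{eq:min})
reduces to $|\phi_i|>(1+o(1))\sigma(\sqrt{2\log p}+\sqrt{2\log s})$. This is the
threshold for exact recovery of a sparse mean in white noise~\cite{bnst}, that
is, for the known network $B=0$.
\smallskip

\noindent{\em Remark 4:} Only the inflation factors of the targets enter
(\ref{eq:bias}). By the Kantorovich inequality,
$V_j\le(K(B)+1)^2/(4K(B))$. For example, consider the model
$I-B=I+\theta D^{-1/2}AD^{-1/2}$ of~\cite{yk}, where $A$ is an adjacency matrix,
$D$ is the degree matrix and $0<\theta<1$. Here $V_j\le1/(1-\theta^2)$ on every
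graph, so hubs of any degree are harmless. The inflation factors can also be far
smaller than the eigenvalue ratio. The networks of Lemma~\ref{lem:family} below
have $V_j\le V$ and $K(B)\ge(p-5)V/2$.

\section{Limits on Accuracy}
\label{sec:lower}

Let $\Phi(s,a)$ be the set of vectors in $\{0,\pm a\}^p$ with at most $s$
non-zero entries. For a class $\mathcal C$ of networks, let $n^*(\mathcal C)$ be
the least $n\ge1$ at which some procedure finds the exact set of targets with
probability at least $9/10$, for all $B\in\mathcal C$ and $\phi\in\Phi(s,a)$.
Define $n^*_{\rm filt}(\mathcal C)$ in the same way, allowing only thresholded
filters. Procedures may be randomized and may depend on $\mathcal C$, $s$, $a$
and $\sigma$. We examine in turn whether either constraint of~\cite{yk} lowers
these sample sizes.

\subsection{The sparsity constraint}

Bounded degree does not help, even when the graph is known.
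\medskip

\begin{Theorem}\label{thm:sparse}
{\it For each $p\ge p_0$ there is a graph $G$ on $p$ vertices, of maximum degree
three, with the following properties. Let $V\ge3000$, $n\ge1$ and
$\sigma,a,R>0$, and put $\mathcal I=8000(n+1)/(s^2V)$.
\begin{enumerate}
\item[(a)] Let $1\le s\le p/2$. For any procedure $\hat T$, there are
$B\in\mathcal B_G(V)$ and a set $T$ of $s$ units such that, when
$\phi=a\one_T$,
\[
P(\hat T=T)\le\frac{\mathcal I+\log2}{\log(p/3)}\ .
\]
\item[(b)] Let $1\le s\le p/8$. For any procedure that names at most $s$ units,
there are such $B$ and $T$ with
\[
\frac{E|\hat T\cap T|}{s}\le\frac{\mathcal I+\log2}{\log(p/(2s))}\ .
\]
\item[(c)] For any estimator $\hat\phi$, there are $B\in\mathcal B_G(V)$ and
$\phi$ with $\|\phi\|_1\le R$ such that, with probability at least $1/2$,
\begin{equation}
\|\hat\phi-\phi\|_\infty\ge
c\min\Big\{R,\ \sigma\sqrt{\log p}+R\sqrt{V\log p/n}\Big\}.
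\label{eq:sup}
\end{equation}
\item[(d)] For any estimator $\hat\Omega$, there is $B\in\mathcal B_G(V)$ such
that, with probability at least $1/2$,
\[
\max_{i,j}|(\hat\Omega\Sigma-I)_{ij}|\ge c\min\{1,\sqrt{V\log p/n}\}.
\]
\end{enumerate}}
\end{Theorem}
\medskip

Together with Theorem~\ref{thm:filter}, this gives the minimax rates.
\medskip

\begin{corollary}\label{cor:main}
{\it Let $p\ge p_0$, $V\ge3000$, $1\le s\le p/2$ and
$a\ge15\sigma\sqrt{\log p}$. Then
\[
c\,s^2V\log p\ \le\ n^*(\mathcal B_G(V))\ \le\ n^*(\mathcal B(V))\ \le\
n^*_{\rm filt}(\mathcal B(V))\ \le\ C\,s^2V\log p .
\]
Moreover, for every $n\ge1$ and $R>0$, some estimator attains the right-hand
side of (\ref{eq:sup}) up to an absolute constant, with probability at least
$1-6/p$, for all $B\in\mathcal B(V)$ and $\|\phi\|_1\le R$.}
\end{corollary}
\medskip

\noindent{\em Remark 5:} An unknown dense network is thus no harder, in the
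minimax sense, than a network on one known graph of degree three. By part (b),
when $n$ is much smaller than $s^2V\log(p/s)$ and $p/s$ is large, only a small
fraction of the targets can be found.
\smallskip

\noindent{\em Remark 6:} In the example, $B$ is the transition matrix of a
random walk on an expander. The walk is killed with probability $2/(sV)$ at each
visit to a target. The mean of the test sample is then the same constant vector
for every choice of targets, so a stronger perturbation reveals nothing more.
The targets can be found only by detecting the killing through the covariance.
Each sample carries information of order $V\cdot(sV)^{-2}$ about each target.
Details are in Appendix~\ref{app:sparse}.
\smallskip

\noindent{\em Remark 7:} Parts (a), (b) and (d) do not involve $\sigma$. Indeed,
the law of $Y^{(t)}/\sigma$ is free of $\sigma$, so no estimate of $B$ can become
exact as $\sigma\to0$ with $n$ and $p$ fixed. In particular, the error bound of
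order $n\sigma^2$ in~\cite[Thm.~1]{yk} cannot hold with a constant independent of
$\sigma$. We do not use that bound.

\subsection{The eigenvalue constraint}

Let $\mathcal W$ be the class of networks with $K(B)\le2$. On this class good
conditioning does help, but a thresholded filter cannot exploit it.
\medskip

\begin{Theorem}\label{thm:eigen}
{\it \begin{enumerate}
\item[(a)] Let $36\le s\le p/2$. For any thresholded filter, there are a star
network $B\in\mathcal W$ with $s$ edges of weight $2/s$, and
$\phi\in\Phi(s,a)$, for which the probability of error is at least
\[
\frac18\Big(1-2s^{5/2}\,\frac a\sigma\,p^{-1/2}\,e^{9n/s^2}\Big).
\]
\item[(b)] Let $p\ge2$, $n\ge C_1s\log p$ and $a\ge C_1\sigma\sqrt{\log p}$, and
put $\hat\Gamma=(n\sigma^2)^{-1}\sum_tY^{(t)}Y^{(t)\prime}$. For all
$B\in\mathcal W$ and $\phi\in\Phi(s,a)$, with probability at least $1-1/p$,
$\phi$ is the unique minimizer of $\frac12v'\hat\Gamma v-v'\tilde Y$ over
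$v\in\Phi(s,a)$.
\end{enumerate}
Consequently, if $p\ge p_0$, $36\le s\le p^{1/10}$ and
$C_1\sqrt{\log p}\le a/\sigma\le p^{1/10}$, then
\[
\tfrac1{100}\,s^2\log p\le n^*_{\rm filt}(\mathcal W)\le Cs^2\log p,
\qquad\text{whereas}\qquad n^*(\mathcal W)\le Cs\log p .
\]}
\end{Theorem}
\medskip

The proof is in Appendix~\ref{app:eigen}. Part (b) is a standard argument,
included to establish the separation. Its decoder is analogous to the exhaustive
search studied in~\cite{kolar}.
\smallskip

\noindent{\em Remark 8:} The stars have maximum degree $S=s$ and
$K(B)=(1+2/\sqrt s)/(1-2/\sqrt s)$. The eigenvalue condition of~\cite{yk} is
$K(B)\le(1+\sqrt{S/n})^2/(1-\sqrt{S/n})^2$, and it holds whenever
$s<n\le s^2/4$. The sparsity condition of~\cite{yk} holds once
$n\ge Cs\log p$. Hence, for $Cs\log p\le n\le s^2/4$ and $p,s,a$ as in the last
part of the theorem, both conditions are met and yet every thresholded filter
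fails with probability above $1/10$ on some instance. Replacing the Lasso by a
better estimator of the network cannot repair this.

\section{Discussion}
\label{sec:disc}

Network filtering does not require the network to be learned. An approximate
inverse of the covariance is enough, and one can be found for every Gaussian
network. The worst-case cost is set by the number of targets and by their
variance inflation factors. Over all networks with inflation at most $V$, a
linear filter is rate optimal among all procedures. Over well-conditioned
networks, a thresholded filter can be worse than the best procedure by a factor
of order $s$.

Several restrictions should be kept in mind. Our upper bounds concern the filter
of Section~\ref{sec:model}, and we make no claim about the Lasso filter
of~\cite{yk}. The constants have not been optimized, and they are too large to
explain simulations with $p=100$. Theorem~\ref{thm:eigen}(a) covers thresholds
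fixed in training, but not rules that rank the filtered values. When the network
is well conditioned \emph{and} its degree is much smaller than $s$, the usual
Lasso bounds improve on ours, and our lower bounds do not address that case.
Finally, we do not know the sharp constant in (\ref{eq:leak}).

\appendices

\section{Proof of Theorem~\ref{thm:inverse}}
\label{app:inverse}

\subsection{Preliminaries}

We use the following standard facts. For $q\ge2$ and $z,v\in\R^p$,
\begin{equation}
\|z+v\|_q^2\le\|z\|_q^2+2\psi(z)'v+(q-1)\|v\|_q^2 ;
\label{eq:smooth}
\end{equation}
see~\cite{dgvw}. For a standard normal $g$ and $|u|\le1/4$, we have
$Ee^{u(g^2-1)}\le e^{2u^2}$, and therefore~\cite[Ch.~2]{wainwright}
\begin{equation}
P\big(|\chi^2_k/k-1|>1/2\big)\le2e^{-k/32}.
\label{eq:chi}
\end{equation}
Let $U,U'$ be centered and jointly normal, with standard deviations whose product
is at most $\tau$. Let $\xi=UU'-E[UU']$. Then
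\begin{equation}
E|\xi|^k\le(2k\tau)^k\quad(k=1,2,\ldots),\qquad
Ee^{\theta\xi}\le e^{2\theta^2\tau^2}\quad(|\theta|\tau\le1/4).
\label{eq:prod}
\end{equation}
The first bound follows from
$E|UU'|^k\le(2k-1)!!\,\tau^k\le(k\tau)^k$ and $|E[UU']|\le\tau$. For the second,
write $UU'=\lambda_1g_1^2+\lambda_2g_2^2$, with $g_1,g_2$ independent standard
normal and $|\lambda_1|+|\lambda_2|\le\tau$.

By (\ref{eq:par}), $q$ is even and
\begin{equation}
4\le\frac{8\log p}{\alpha}\le q\le\frac{9\log p}{\alpha},\qquad
p^{1/q}\le2,\qquad p^{6/q}\le e^{3\alpha/4}\le1+\alpha .
\label{eq:q}
\end{equation}

Since $n_0\ge96\log p$, (\ref{eq:chi}) shows that, with probability at least
$1-2p^{-2}$,
\begin{equation}
\Sigma_{jj}\le w_j^2\le3\Sigma_{jj}\quad\text{for all }j .
\label{eq:w}
\end{equation}
Condition on the first $n_0$ samples, and assume (\ref{eq:w}). The $X_t$ are then
i.i.d.\ $N(0,\Lambda)$, where $\Lambda=W^{-1}\Sigma W^{-1}$ has diagonal entries
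at most one. Fix a row $i$, and put
\[
\omega^2=b'\Lambda^{-1}b=\Omega_{ii}.
\]

\subsection{One step of the recursion}

\begin{lemma}\label{lem:step}
{\it Fix $z\in\R^p$. Let $f=\eta\psi(z)$, $\tau^2=f'\Lambda f$ and
$X\sim N(0,\Lambda)$. Then $\tau\le2\eta\|z\|_q$, and
\[
\Big(E\,\|z+b-(X'f)X\|_q^q\Big)^{2/q}\le\|z\|_q^2+\frac2\eta\,D(\tau),
\qquad\text{where }\ D(\tau)=\omega\tau-\tau^2+\alpha(\omega^2+\tau^2).
\]}
\end{lemma}

\noindent{\it Proof:} Let $N=\|z\|_q$. We have $\|f\|_{q/(q-1)}=\eta N$. Since
$\Lambda_{jj}\le1$, it follows that
$\tau\le\|f\|_1\le p^{1/q}\eta N\le2\eta N$.

Split the increment as $v+\zeta$, where
\[
v=b-\Lambda f,\qquad \zeta=\Lambda f-(X'f)X .
\]
The Cauchy--Schwarz inequality for the inner product defined by $\Lambda$ gives
$|b_j|\le\omega$, $|(\Lambda f)_j|\le\tau$ and $b'f\le\omega\tau$. Hence
\begin{equation}
\|v\|_q\le2(\omega+\tau),\qquad f'v\le\omega\tau-\tau^2 .
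\label{eq:v}
\end{equation}
Define $Q\ge0$ by
\[
Q^2=N^2+\frac2\eta f'v+(q-1)\|v\|_q^2 .
\]
By (\ref{eq:smooth}), $\|z+v\|_q\le Q$. By H\"older's inequality,
\[
Q^2\ge N^2-2N\|v\|_q+(q-1)\|v\|_q^2\ge N^2\Big(1-\frac1{q-1}\Big)\ge\frac{N^2}2 .
\]
Also $Q>0$, because $v=b\ne0$ when $N=0$.

Now expand $E(z_j+v_j+\zeta_j)^q$ by the binomial theorem and sum over $j$. The
linear terms vanish, since $E\zeta=0$. For $2\le k\le q$, we use
$E|\zeta_j|^k\le(2k\tau)^k$ from (\ref{eq:prod}), the bound
$\binom qk\le(eq/k)^k$, and
\[
\sum_j|z_j+v_j|^{q-k}\le p^{k/q}Q^{q-k}\le2^kQ^{q-k}.
\]
This gives
\[
E\|z+v+\zeta\|_q^q\le Q^q\Big(1+\sum_{k\ge2}x^k\Big),\qquad
x=\frac{4eq\tau}{Q}\le8\sqrt2\,e\,q\eta<\frac12 .
\]
The sum is at most $2x^2$, and $(1+2x^2)^{2/q}\le1+4x^2/q$. Therefore, by
(\ref{eq:v}),
\[
\big(E\|z+v+\zeta\|_q^q\big)^{2/q}\le Q^2+64e^2q\tau^2
\le N^2+\frac2\eta(\omega\tau-\tau^2)+8q(\omega^2+\tau^2)+473\,q\tau^2 .
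\]
Since $481q\le2\alpha/\eta$, the lemma follows. \hfill$\blacksquare$

\subsection{Control of the iterates}

Let $N_t=\|z_t\|_q$, $\tau_t^2=f_t'\Lambda f_t$ and $D_t=D(\tau_t)$. Both $\tau_t$
and $D_t$ are determined by $X_1,\ldots,X_{t-1}$. Maximizing over $\tau$ gives
\[
D_t\le\Big(\alpha+\frac1{4(1-\alpha)}\Big)\omega^2\le\frac7{12}\,\omega^2 .
\]
Hence
\[
A_t=\frac2\eta\Big(m\omega^2-\sum_{u\le t}D_u\Big),\qquad 0\le t\le m,
\]
is non-negative, and it too is determined by $X_1,\ldots,X_{t-1}$. Write $E_{t-1}$
for expectation given these vectors. Minkowski's inequality in $L^{q/2}$ and
Lemma~\ref{lem:step} give
\[
\Big(E_{t-1}(N_t^2+A_t)^{q/2}\Big)^{2/q}
\le\big(E_{t-1}N_t^q\big)^{2/q}+A_t\le N_{t-1}^2+A_{t-1}.
\]
So $(N_t^2+A_t)^{q/2}$ is a non-negative supermartingale. By the maximal
inequality and (\ref{eq:q}), with probability at least $1-p^{-3}$ we have
$N_t^2+A_t\le p^{6/q}A_0\le(1+\alpha)A_0$ for all $t\le m$. Equivalently,
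\begin{equation}
\frac\eta2N_t^2\le\sum_{u\le t}D_u+\alpha m\omega^2\quad\text{for all }t\le m .
\label{eq:key}
\end{equation}

We draw two conclusions from (\ref{eq:key}). First, its right-hand side is at most
$m\omega^2$. Thus, for all $t\le m$,
\begin{equation}
N_t\le\omega\sqrt{2m/\eta},\qquad \tau_t\le2\omega\sqrt{2\eta m}.
\label{eq:N}
\end{equation}
Second, its right-hand side is non-negative at $t=m$. Define $y\ge0$ by
$y^2\omega^2=m^{-1}\sum_t\tau_t^2$. Since $m^{-1}\sum_t\tau_t\le y\omega$, we get
\[
(1-\alpha)y^2-y-2\alpha\le0 .
\]
This quadratic is negative at $0$, and at $1+3\alpha$ it equals
$3\alpha^2(1-3\alpha)>0$. So $y\le1+3\alpha$. By convexity,
\begin{equation}
\bar f'\Lambda\bar f\le\frac1m\sum_t\tau_t^2\le(1+3\alpha)^2\omega^2\le4\omega^2 .
\label{eq:tau}
\end{equation}
Since $\bar f'\Lambda\bar f=(\hat\Omega\Sigma\hat\Omega')_{ii}$, this proves
(\ref{eq:noise}) for row $i$.

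\subsection{Control of the population residual}

Let $\zeta_t=\Lambda f_t-(X_t'f_t)X_t$. Summing (\ref{eq:rec}) gives
\begin{equation}
m(b-\Lambda\bar f)=z_m-\sum_{t\le m}\zeta_t .
\label{eq:res}
\end{equation}
Put $\theta=\omega^{-1}\sqrt{\log p/m}$, and let $I_t$ be the indicator of the
event $\theta\tau_t\le1/4$. By (\ref{eq:prod}), for each $j$ and each sign,
\[
E\exp\Big(\pm\theta\sum_tI_t\zeta_{t,j}-2\theta^2\sum_tI_t\tau_t^2\Big)\le1 .
\]
By Markov's inequality, with probability at least $1-2p^{-3}$ all $2p$ of these
exponents are at most $4\log p$.

Suppose that (\ref{eq:key}) holds as well. By (\ref{eq:q}),
$\eta\le\alpha^2/(2000\log p)$. So (\ref{eq:N}) gives
$\theta\tau_t\le2\sqrt{2\eta\log p}<1/4$, and every $I_t$ equals one. Using
(\ref{eq:tau}),
\[
\Big\|\sum_t\zeta_t\Big\|_\infty\le\frac{8\log p+4\log p}{\theta}
=12\,\omega\sqrt{m\log p}\ .
\]
Also $1/\eta\le2250\,\alpha^{-2}\log p$, so (\ref{eq:N}) gives
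$\|z_m\|_\infty\le68\,\alpha^{-1}\omega\sqrt{m\log p}$. Then (\ref{eq:res})
yields
\[
\|b-\Lambda\bar f\|_\infty\le\frac{71}\alpha\,\omega\sqrt{\frac{\log p}m}\ .
\]
Finally, $(\hat\Omega\Sigma-I)_{ij}=w_j(\Lambda\bar f-b)_j$. Now (\ref{eq:leak})
follows from (\ref{eq:w}), $m\ge n/2$ and $71\sqrt6<175$. Summing over the rows,
the total probability of failure is at most
$2p^{-2}+p\cdot3p^{-3}=5p^{-2}$.

\section{Proof of Theorem~\ref{thm:filter}}
\label{app:filter}

In the network model, $\Omega_{ii}=\sigma^{-2}$ and $\Sigma_{jj}=\sigma^2V_j$. So
(\ref{eq:bias}) follows from (\ref{eq:law}) and Theorem~\ref{thm:inverse}.

Condition on training data for which (\ref{eq:bias}) holds. Let
$\nu=(1+3\alpha)\sigma$, and recall that $P(|g|>t)\le e^{-t^2/2}$ for a standard
normal $g$. With probability at least $1-\delta$, every non-target has
$|\hat\phi_i|\le\beta(\phi)+\nu\sqrt{2\log(p/\delta)}$. With probability at least
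$1-\delta$, every target has
$|\hat\phi_i|\ge|\phi_i|-\beta(\phi)-\nu\sqrt{2\log(s/\delta)}$. Under
(\ref{eq:min}), the second bound exceeds the first.

\section{Proofs of Theorem~\ref{thm:sparse} and Corollary~\ref{cor:main}}
\label{app:sparse}

\subsection{The graph}

By Friedman's theorem~\cite{friedman,bordenave}, for every sufficiently large
even number of vertices there is a simple $3$-regular graph whose second largest
adjacency eigenvalue is at most $2.9$. Let $k=6\lfloor p/6\rfloor$, and take such
a graph on $k/3$ vertices. Replace each vertex by a triangle, and attach its
three edges to the three different corners. The result is a $3$-regular graph on
$\{1,\ldots,k\}$, made up of disjoint triangles and a perfect matching. Add
$p-k\le5$ isolated vertices to obtain $G$. In the construction the isolated
vertices are never targets, so we omit them from the notation.

Let $\mathcal E(x)=\sum_{\{i,j\}\in G}(x_i-x_j)^2$, and write
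$\mathcal E=\mathcal E_\triangle+\mathcal E_M$ for its triangle and matching
parts. We claim that
\begin{equation}
\|x\|_2^2\le61\,\mathcal E(x)\quad\text{whenever }\one'x=0 .
\label{eq:poincare}
\end{equation}
Let $\bar x$ be obtained by averaging $x$ over each triangle, and put
$x^\circ=x-\bar x$. Then $\mathcal E_\triangle(x)=3\|x^\circ\|_2^2$. The spectral
gap of the original graph gives $\mathcal E_M(\bar x)\ge\|\bar x\|_2^2/30$. Also
\[
\mathcal E_M(\bar x)\le2\mathcal E_M(x)+2\mathcal E_M(x^\circ)
\le2\mathcal E_M(x)+4\|x^\circ\|_2^2\le2\mathcal E(x).
\]
Hence $\|x\|_2^2=\|\bar x\|_2^2+\|x^\circ\|_2^2\le(60+\frac13)\mathcal E(x)$, as
claimed.

\subsection{A family of networks with a common test mean}

\begin{lemma}\label{lem:family}
{\it Let $V\ge3000$ and $R>0$. For each $\phi\in\R^k$ with non-negative entries
summing to $R$, there is a network $B_\phi\in\mathcal B_G(V)$, with
$K(B_\phi)\ge kV/2$, such that
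\begin{equation}
(I-B_\phi)^{-1}\phi=\frac{RV}2\,\one .
\label{eq:mean}
\end{equation}
Let $P_\phi$ be the joint law of the training and test data under
$(B_\phi,\phi)$. For any two such vectors $\phi$ and $\tilde\phi$,
\begin{equation}
\KL(P_\phi\,\|\,P_{\tilde\phi})\le
4000\,(n+1)\,\frac{\|\phi-\tilde\phi\|_2^2}{VR^2}\ .
\label{eq:kl}
\end{equation}}
\end{lemma}

\noindent{\it Proof:} For $u\in\R^k$, define a symmetric matrix $\Delta(u)$ as
follows. On each triangle $\{i,j,l\}$ of the construction put
\[
\Delta(u)_{ij}=\tfrac12(u_i+u_j-u_l),
\]
and let all other entries be zero. The map $\Delta$ is linear, and
$\Delta(u)\one=u$. A triangle contributes
$2(u_i^2+u_j^2+u_l^2)-\frac12(u_i+u_j+u_l)^2$ to the squared Frobenius norm, so
$\|\Delta(u)\|_F^2\le2\|u\|_2^2$.

Let $A$ be the adjacency matrix of $G$, and set
\[
\pi=\phi/R,\qquad u=2\pi/V,\qquad B=B_\phi=\tfrac13A-\Delta(u).
\]
The diagonal of $B$ is zero. Every edge has weight at least
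$\frac13-\frac1V\ge\frac16$, and $(I-B)\one=u$. Therefore
\begin{equation}
x'(I-B)x=\sum_{\{i,j\}\in G}B_{ij}(x_i-x_j)^2+\sum_iu_ix_i^2
\ \ge\ \tfrac16\mathcal E(x)+\sum_iu_ix_i^2 .
\label{eq:form}
\end{equation}
This is positive for $x\neq0$, so $B$ is a network. With $\Gamma=(I-B)^{-1}$, we
have $\Gamma\pi=(V/2)\one$, which is (\ref{eq:mean}).

Next we bound $\Gamma$. For $y\in\R^k$, put $y^\circ=y-(\one'y)\pi$, so that
$\one'y^\circ=0$. Since $\Gamma\pi$ is a multiple of $\one$, the cross term
vanishes and
\begin{equation}
y'\Gamma y=\frac V2(\one'y)^2+y^{\circ\prime}\Gamma y^\circ .
\label{eq:split}
\end{equation}
Taking $y=\one$ gives $\lambda_{\max}(\Gamma)\ge kV/2$. Since $I-B$ has unit
diagonal, $\lambda_{\min}(\Gamma)\le1$. So $K(B)\ge kV/2$.

Let $\gamma=366=6\cdot61$. Both $y^{\circ\prime}x$ and $\mathcal E(x)$ are
unchanged when a constant is added to $x$. So (\ref{eq:form}) and
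(\ref{eq:poincare}) give
\[
y^{\circ\prime}\Gamma y^\circ=\sup_x\big\{2y^{\circ\prime}x-x'(I-B)x\big\}
\le\gamma\|y^\circ\|_2^2\le2\gamma\|y\|_2^2+2\gamma(\one'y)^2 .
\]
Because $V\ge8\gamma$, (\ref{eq:split}) now yields
\[
\Gamma\preceq2\gamma I+(V-2\gamma)\one\one'\preceq M:=2\gamma I+V\one\one' .
\]
The first inequality shows that $\Gamma_{jj}\le V$, so $B\in\mathcal B_G(V)$.

It remains to prove (\ref{eq:kl}). Let $\tilde\Gamma$ and $\tilde u$ correspond to
$\tilde\phi$. Put $v=u-\tilde u$ and
$\Delta=\Delta(v)=\Gamma^{-1}-\tilde\Gamma^{-1}$. By (\ref{eq:mean}), each of the
$n+1$ observations has the same mean under both laws. For one observation, the
sum of the two Kullback--Leibler divergences is therefore
\[
\tfrac12\tr\big(\Delta(\tilde\Gamma-\Gamma)\big)
=\tfrac12\tr(\Delta\Gamma\Delta\tilde\Gamma)\le\tfrac12\tr(\Delta M\Delta M).
\]
Now $\Delta\one=v$ and $\one'v=0$, so
\[
\tr(\Delta M\Delta M)=4\gamma^2\|\Delta\|_F^2+4\gamma V\|v\|_2^2+V^2(\one'v)^2
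\le(8\gamma^2+4\gamma V)\|v\|_2^2\le5\gamma V\|v\|_2^2 .
\]
Substituting $v=2(\phi-\tilde\phi)/(VR)$ gives (\ref{eq:kl}), since
$10\gamma\le4000$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sparse}}

We use Fano's inequality in the following form. If $P$ and $Q$ are probability
measures and $Q(E)\le1/L$ with $L>1$, then
\begin{equation}
P(E)\le\frac{\KL(P\|Q)+\log2}{\log L}\ .
\label{eq:fano}
\end{equation}
In particular, for $L$ hypotheses with pairwise divergences at most $\mathcal J$,
the average probability of choosing correctly is at most
$(\mathcal J+\log2)/\log L$.

For (a) and (b), apply Lemma~\ref{lem:family} with $\phi=a\one_T$ and $R=sa$. If
two sets of size $s$ differ by moving one element, then (\ref{eq:kl}) bounds their
divergence by $\mathcal I$.

(a) Fix $s-1$ targets, and let the last one range over the remaining
$k-s+1\ge p/3$ vertices. Fano's inequality gives the claim.

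(b) Take $s$ disjoint blocks of $L=\lfloor k/s\rfloor\ge p/(2s)$ vertices. Choose
$J_1,\ldots,J_s$ independently and uniformly, one from each block, and let $T$ be
the set they form. Let $r$ be uniform on $\{1,\ldots,s\}$, independently. Let $P$
be the joint law of $r$, $(J_1,\ldots,J_s)$ and the data. Define $Q$ in the same
way, except that the data are generated with $J_r$ replaced by an independent
copy. By convexity, $\KL(P\|Q)\le\mathcal I$. Under $Q$, the data are independent
of $(r,J_r)$, and $J_r$ is uniform on $sL$ vertices. Hence
$Q(J_r\in\hat T)\le s/(sL)=1/L$. Since $P(J_r\in\hat T)$ is the average over $T$
of $E|\hat T\cap T|/s$, the claim follows from (\ref{eq:fano}).

(c) Let $t_1=R\min\{1,\frac1{300}\sqrt{V\log p/n}\}$. Apply
Lemma~\ref{lem:family} to the vectors $(R-t_1)e_1+t_1e_j$, $2\le j\le k$. They
are at mutual distance $t_1$ in the sup norm. By (\ref{eq:kl}), their pairwise
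divergences are at most $16000\,n\,t_1^2/(VR^2)\le\frac14\log p$. For $p\ge p_0$,
Fano's inequality shows that for one of them
\begin{equation}
P\big(\|\hat\phi-\phi\|_\infty\ge t_1/2\big)\ge1/2 .
\label{eq:t1}
\end{equation}
Next let $t_2=\min\{R,\frac12\sigma\sqrt{\log p}\}$, and take $B=0$ and
$\phi=t_2e_j$, $1\le j\le p$. The pairwise divergences are
$t_2^2/\sigma^2\le\frac14\log p$, so (\ref{eq:t1}) also holds with $t_2$ in place
of $t_1$ for one of these. The larger of $t_1$ and $t_2$ gives (\ref{eq:sup}).

(d) Given $\hat\Omega$, consider the estimator
$\hat\phi=\sigma^2(RV/2)\hat\Omega\one$. By (\ref{eq:mean}), it equals
$\hat\Omega\Sigma\phi$ throughout the first family in (c). Hence
$\|\hat\phi-\phi\|_\infty\le R\max_{i,j}|(\hat\Omega\Sigma-I)_{ij}|$, and
(\ref{eq:t1}) gives the claim.

\subsection{Proof of Corollary~\ref{cor:main}}

By Theorem~\ref{thm:sparse}(a), success with probability $9/10$ requires
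$\mathcal I\ge0.9\log(p/3)-\log2$. For $p\ge p_0$, this forces
$n\ge c\,s^2V\log p$. The two middle inequalities hold by definition.

For the upper bounds, take $\alpha=1/4$ and $n\ge200\log p$. By (\ref{eq:bias})
and a union bound, for any $B\in\mathcal B(V)$, with probability at least
$1-5p^{-2}-p^{-1}$,
\begin{equation}
\|\hat\phi-\phi\|_\infty\le700\,\|\phi\|_1\sqrt{V\log p/n}+3.5\,\sigma\sqrt{\log p}\ .
\label{eq:upper}
\end{equation}
This step uses only $V\ge1$. If $\phi\in\Phi(s,a)$, $a\ge15\sigma\sqrt{\log p}$ and
$n\ge2800^2s^2V\log p$, then the right-hand side is less than $a/2$. So the
thresholded filter $(2\sigma^2/a)\hat\Omega$ finds exactly the targets.

For the last claim, use the zero estimator if the minimum in (\ref{eq:sup}) equals
$R$. Otherwise $n>V\log p\ge200\log p$, and (\ref{eq:upper}) applies.

\section{Proof of Theorem~\ref{thm:eigen}}
\label{app:eigen}

\subsection{Part (a)}

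Label one unit $0$, and call it the hub. From the other units take $s$ disjoint
blocks of size $L=\lfloor(p-1)/s\rfloor\ge p/(2s)$. Choose $J_1,\ldots,J_s$
independently and uniformly, one from each block, and let $T$ be the set they
form. Let $B_{0j}=B_{j0}=2/s$ for $j\in T$, with all other entries zero. The
non-zero eigenvalues of $B$ are $\pm2/\sqrt s$, and $2/\sqrt s\le1/3$. Hence
$B\in\mathcal W$ and $\lambda_{\min}(\Gamma)\ge3/4$.

Let $f'$ be row $0$ of the filter. Define a list $H$, depending only on $f$, by
\[
H=\{j:|f_j|>1/(as)\}\quad\text{if }\|f\|_2^2\le2/\sigma^2,
\qquad H=\emptyset\quad\text{otherwise}.
\]
Then $|H|\le2s^2a^2/\sigma^2$. We show that a successful filter must put a leaf of
the star on this list, and that it cannot do so.

{\it Step 1: success requires $H\cap T\ne\emptyset$.} Fix $f$ and $T$, and put
$y=\Gamma f$. We compare two perturbations. Under $\phi=a\one_T$, the hub is not a
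target, and $f'\tilde Y$ has mean $\mu_0=a\sum_{j\in T}y_j$. Under $\phi=ae_0$, the
hub is a target, and the mean is $\mu_1=ay_0$. In both cases $f'\tilde Y$ is
normal with variance $\nu^2=\sigma^2f'\Gamma f$.

Suppose that the hub is classified correctly with probability at least $3/4$ in
both cases. The first case forces $|\mu_0|\le1$, since otherwise the error
probability is at least $1/2$. It also forces $\nu\le1$, since
$P(|g|\le1)<3/4$ for a standard normal $g$. The second case then forces
$|\mu_1|>1$. Otherwise we would have
$P(|f'\tilde Y|>1)\le\frac12+P(g<-1)<\frac34$.

Now $f=(I-B)y$, so $f_j=y_j-2y_0/s$ for $j\in T$. Therefore
\[
\Big|a\sum_{j\in T}f_j\Big|=|\mu_0-2\mu_1|>1,
\]
and some $j\in T$ has $|f_j|>1/(as)$. Moreover, $\nu\le1$ gives
$\|f\|_2^2\le4/(3\sigma^2)$. So $H\cap T\neq\emptyset$.

Thus, whenever $H\cap T=\emptyset$, the two conditional error probabilities sum to
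at least $1/4$. Averaging over $T$ and the training data, some star and one of the
two perturbations have error probability at least
$\frac18P(H\cap T=\emptyset)$.

{\it Step 2: the list is unlikely to meet $T$.} Fix $r$. Let $P$ be the joint law
of $(J_1,\ldots,J_s)$ and the training data. Let $Q$ be the law obtained when the
edge $\{0,J_r\}$ is deleted before the data are generated. Under $Q$, the list is
independent of $J_r$, so
\[
Q(J_r\in H)\le\frac{2s^2a^2}{\sigma^2L}\le\frac{4s^3a^2}{\sigma^2p}\ .
\]

Fix $T$, and let $\Gamma_Q$ correspond to the star with this edge deleted. In that
network $J_r$ is isolated, and $(\Gamma_Q)_{00}\le(1-4/s)^{-1}\le9/8$. Hence the
eigenvalues of $\Gamma_Q(I-B)$ that differ from one are $1\pm\sqrt x$, where
\[
x=\frac4{s^2}(\Gamma_Q)_{00}\le\frac9{2s^2}\ .
\]
For one sample, the second moment of the likelihood ratio under $Q$ is
\[
\prod_{\pm}\frac{1\pm\sqrt x}{\sqrt{1\pm2\sqrt x}}
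=\frac{1-x}{\sqrt{1-4x}}\le e^{4x}\le e^{18/s^2}.
\]
By the Cauchy--Schwarz inequality,
$P(J_r\in H)\le e^{9n/s^2}\,Q(J_r\in H)^{1/2}$. Summing over $r$ gives
\[
P(H\cap T\neq\emptyset)\le2s^{5/2}\,\frac a\sigma\,p^{-1/2}e^{9n/s^2},
\]
which proves (a).

\subsection{Part (b)}

Since $I-B$ has unit diagonal and $K(B)\le2$, the spectrum of $\Gamma$ lies in
$[1/2,2]$. Let $h=v-\phi$, with $v\in\Phi(s,a)$. There are at most $(5p)^{2s}$ such
vectors $h$. By (\ref{eq:chi}), all of them satisfy
$h'\hat\Gamma h\ge\frac14\|h\|_2^2$, except with probability
$2(5p)^{2s}e^{-n/32}$.

Each entry of $(\hat\Gamma-\Gamma)\phi$ is an average of $n$ independent variables
of the form in (\ref{eq:prod}), with $\tau=2a\sqrt s$. So
$\|(\hat\Gamma-\Gamma)\phi\|_\infty\le a/20$, except with probability
$2p\,e^{-n/(12800s)}$. Also $\|\tilde Y-\Gamma\phi\|_\infty\le a/20$, except with
probability $p\,e^{-a^2/(1600\sigma^2)}$. For $C_1$ large enough, these three
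probabilities sum to at most $1/p$.

The non-zero entries of $h$ have magnitude at least $a$, so
$a\|h\|_1\le\|h\|_2^2$. Outside the exceptional events, the objective at $v\ne\phi$
exceeds its value at $\phi$ by
\[
\tfrac12h'\hat\Gamma h+h'(\hat\Gamma\phi-\tilde Y)
\ge\tfrac18\|h\|_2^2-\tfrac a{10}\|h\|_1>0 .
\]

\subsection{The sample sizes}

Suppose that $36\le s\le p^{1/10}$, $a/\sigma\le p^{1/10}$ and
$n\le s^2\log p/100$. Then the bound in (a) is at least
$\frac18(1-2p^{-0.06})$, which exceeds $1/10$ for $p\ge p_0$. This is the lower
bound on $n^*_{\rm filt}(\mathcal W)$. Its upper bound follows from
(\ref{eq:upper}), because $\mathcal W\subset\mathcal B(2)$ and we may take
$C_1\ge15$. The bound on $n^*(\mathcal W)$ follows from (b).

\end{document}
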